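# Batched $(1+\varepsilon)$-Approximate $W_p$ Transport in Boolean Matrix Multiplication Time, for Every Fixed Finite $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal transport between many pairs of distributions on one $n$-point metric space. Agarwal, Chubet, Raghvendra and Yao showed that, after preprocessing, each $W_p$ distance can be approximated within a factor $O(k)$ in roughly $n^{1+1/k}$ time. We show that this tradeoff disappears for large batches.

Fix $p\in[1,\infty)$ and $\varepsilon>0$, and assume that the spread of the metric and the common denominator of the masses are polynomial in $n$. We compute a $(1+\varepsilon)$-approximate transport plan using polylogarithmically many Boolean matrix–vector products and $n^{1+o(1)}$ additional expected time. The matrices do not depend on the distributions. A batch of $n$ pairs therefore takes $O(n^{1.372})$ expected time per pair. For every $\delta>0$, a sufficiently large polynomial batch takes $O(n^{1+\delta})$ expected time per pair. These two bounds extend to $p=o(\log n)$.

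For fixed $1<p<\infty$ and every fixed approximation factor strictly between 1 and 3, we also prove a converse. Computing a batch of plans has exactly the time exponent of Boolean matrix multiplication. Online queries can be answered in truly subquadratic amortized time if and only if the online matrix–vector conjecture is false.

## 1 Introduction

Let $(X,\mathsf d)$ be a metric space on $n\ge2$ points, given by its distance matrix, with nonzero distances in $[1,\Delta]$. Let $\mu,\nu$ be probability distributions on $X$ whose masses are multiples of $1/U$. A *transport plan* is a nonnegative matrix $\sigma$ with row sums $\mu$ and column sums $\nu$. For $1\le p<\infty$, put

$$w_p(\sigma)=\Big(\sum_{a,b}\sigma(a,b)\,\mathsf d(a,b)^p\Big)^{1/p},\qquad W_p(\mu,\nu)=\min_\sigma w_p(\sigma).$$

For $p=\infty$, $w_p(\sigma)$ is the largest distance over which $\sigma$ moves mass. A plan is *$\alpha$-approximate* if $w_p(\sigma)\le\alpha W_p(\mu,\nu)$. Plans are represented by their nonzero entries.

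Often the metric stays fixed while the distributions vary. Examples are comparing all pairs in a collection of histograms and comparing one histogram with a database. Each instance is then described by $O(n)$ numbers, and so is some optimal plan. We ask whether each instance must nevertheless pay for the $n^2$ entries of the distance matrix.

**Related work.** One instance can be solved in almost-quadratic time by minimum-cost flow (Chen et al., 2022; van den Brand et al., 2023).

Agarwal et al. (2026) replace the distance matrix by a sparse directed network built from clusters. After preprocessing, they obtain a $(4+\varepsilon)$-approximation in roughly $n^{3/2}$ time and an $O(k)$-approximation in roughly $n^{1+1/k}$ time, for all $p\in[1,\infty]$. Andoni et al. (2026) construct spanners for transport from nearest neighbor structures. A single sparse network cannot give a factor below 3 in general, because it would have to encode an arbitrary bipartite graph through the distances 1 and 3. For $p>1$, we know of no earlier method for general metrics that achieves a factor below 3 in truly subquadratic time per instance, even in batches.

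Cuturi (2013) observed that Sinkhorn iterations for many instances combine into matrix products. The guarantees for that method are additive and scale with the largest cost. For $p=1$, a crude relative approximation can be boosted to $1+\varepsilon$ in polylogarithmically many iterations (Sherman, 2017; Becker et al., 2021; Zuzic, 2023). These methods use the fact that $W_1$ is induced by a norm and has Lipschitz dual potentials. Neither property holds for $p>1$.

Two earlier reductions are close in spirit to ours. Beretta et al. (2025) reduce high-dimensional $W_1$ to closest pair, and Liu (2024) relates dynamic approximate matching to online matrix–vector multiplication.

**Our results.** Logarithms are binary unless written $\ln$. We write $\Gamma$ for any quantity bounded by

$$\Big(\big(2+\tfrac{\log n}{p}\big)^p\cdot\frac{2\log(n\Delta U)}{\varepsilon}\Big)^{O(1)},$$

with an absolute constant in the exponent. It is polylogarithmic when $p,\varepsilon$ are fixed and $\Delta,U$ are polynomial in $n$. Our main result is the following reduction.

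**Theorem 1.1.** *Let $1\le p<\infty$ and $0<\varepsilon<1$. A randomized algorithm preprocesses $(X,\mathsf d)$ in $\Gamma n^2$ time into a family of clusters and $\Gamma$ Boolean $n\times n$ matrices. A query $(\mu,\nu)$ is then processed using*

- *$\Gamma$ Boolean matrix–vector products, with a sequence of matrices that does not depend on the query;*
- *$\Gamma$ minimum-cost flow computations, with dual potentials, on networks with $\Gamma n$ arcs;*
- *$\Gamma n$ additional time.*

*The output is either a $(1+\varepsilon)$-approximate plan or "fail". For each query chosen independently of the preprocessing, the probability of "fail" is at most $1/n$.*

Let $\mathrm{BMM}(n,m)$ be the time to compute the Boolean product of an $n\times n$ matrix and an $n\times m$ matrix.

**Theorem 1.2.** *Suppose that $p=o(\log n)$ and that $1/\varepsilon$ and $\log(\Delta U)$ are at most $n^{o(1)}$. Given $m$ pairs of distributions on $X$, a Las Vegas algorithm computes $(1+\varepsilon)$-approximate plans for all of them in expected time*

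$$n^{o(1)}\cdot\big(\mathrm{BMM}(n,m)+n^2+nm\big),$$

*including preprocessing. In particular, the expected time is*

1. *$n^{2+o(1)}$ in total if $m\le n^{0.32}$;*
2. *$O(n^{1.372})$ per pair if $m\ge n$;*
3. *$O(n^{1+\delta})$ per pair if $m\ge n^{a(\delta)}$, for every $\delta>0$ and a suitable constant $a(\delta)$.*

Thus, for $W_2$ and a batch of $n$ pairs, we improve both the factor $4+\varepsilon$ and the time $n^{3/2}$ per pair. For larger batches, the exponent approaches that of reading the distributions.

The use of matrix multiplication cannot be avoided. The *online matrix–vector (OMv) conjecture* of Henzinger et al. (2015) concerns multiplying an $n\times n$ Boolean matrix by $n$ vectors that arrive one at a time. It asserts that no bounded-error algorithm does so in total time $O(n^{3-\delta})$ for a constant $\delta>0$.

**Theorem 1.3.** *Fix $1<p<\infty$ and $1<\alpha<3$. Consider bounded-error algorithms that compute $\alpha$-approximate plans on $n$-point metrics with $\Delta,U\le n^{O(1)}$.*

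1. *For every constant $a\ge0$, the infimum time exponent for a batch of $n^a$ pairs equals the infimum time exponent for the Boolean product of an $n\times n$ matrix and an $n\times n^a$ matrix.*
2. *A sequence of $n$ queries, fixed in advance but revealed one at a time, can be answered in total time $n^3/2^{\Omega(\sqrt{\log n})}$. Total time $O(n^{3-\delta})$ is possible for some $\delta>0$ if and only if the OMv conjecture is false.*

Our algorithm does not cover $p=\infty$, and we claim no speedup when $p=\Omega(\log n)$.

**Overview.** We repeatedly solve the transport problem on a cluster network enlarged by a sample of true edges. Edges violated by earlier dual solutions receive larger weights. This outer loop follows the reweighting method of Clarkson (1995), as used for matching by Assadi (2024). The cluster network limits the factor by which an edge can be violated, so few rounds suffice.

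The main difficulty is to sample without scanning the edges. The weight of an edge $(a,b)$ depends on a difference $F(a)-F(b)$ of accumulated potentials, and these can take $n$ widely separated values. Comparing such values along all edges is a dominance computation, for which the known algorithms are slower than Boolean multiplication (see Matoušek, 1991).

We overcome this with complementary slackness and the triangle inequality. Together they bound the potential difference from *both* sides, in terms of the edge cost and the cost of transport at its endpoints. After a small perturbation of the potentials, every edge that matters has a difference of at most $\Gamma$ times its cost. The rounded potentials can then be reduced modulo a small integer, much as Seidel (1995) reduces graph distances modulo 3. This splits the relevant edges into $\Gamma$ submatrices of nearly constant weight, each of which can be sampled by Boolean products.

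Section 2 proves the two-sided bound, Section 3 describes the sampler, and Section 4 proves Theorems 1.1 and 1.2. Appendix A proves Theorem 1.3.

## 2 A Sparse Network and Its Dual Potentials

In this section, we construct the network solved in each round and bound its potentials. We assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/8$, and we prove a ratio of $1+7\varepsilon$. Rescaling $\varepsilon$ gives the stated results.

### 2.1 Costs and clusters

**Rounded costs.** Let $Z=4/\varepsilon$ and $c(x,x)=0$. For $x\ne y$, obtain $c(x,y)$ by rounding $\mathsf d(x,y)^p$ up to a power of $1+\varepsilon/2$, multiplying by $Z$, and rounding up to an integer. We treat this rounding as an elementary operation. The cost $c$ is symmetric and satisfies

$$Z\,\mathsf d(x,y)^p\le c(x,y)\le(1+\varepsilon)Z\,\mathsf d(x,y)^p.\tag{1}$$

The set $\mathcal G$ of its positive values has size $O(1+p\varepsilon^{-1}\log\Delta)$. By (1), the triangle inequality and convexity,

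$$c(w,z)\le3^p\big(c(w,x)+c(x,y)+c(y,z)\big).\tag{2}$$

We write $c(\sigma)=\sum_{a,b}\sigma(a,b)c(a,b)$.

**Clusters.** Set

$$k=2+\Big\lfloor\frac{\log n}{p}\Big\rfloor,\qquad\kappa=\lceil3(4k)^p\rceil,\qquad\lambda=3^p\kappa.$$

Then $n^{1/k}\le2^p$ and $\kappa,\lambda\le\Gamma$. We use clusters in the same way as Agarwal et al. (2026), but build them by the classical ball-growing procedure (see Awerbuch and Peleg, 1990).

**Lemma 2.1.** *In $\Gamma n^2$ time one can construct clusters $C\subseteq X$ of total size $\Gamma n$, with integer prices $\pi_C$, such that:*

- *$c(a,b)\le\pi_C$ whenever $a,b\in C$;*
- *any two distinct points $a,b$ lie in a common cluster with $\pi_C\le\kappa\,c(a,b)$.*

*Proof.* For each $r\in\{1,2,4,\dots,2^{\lceil\log\Delta\rceil}\}$, start with $Y=X$ and repeat the following until $Y$ is empty. Pick $v\in Y$ and let $Y_j=\{y\in Y:\mathsf d(v,y)\le jr\}$. Since $|Y_0|=1$ and $|Y_k|\le n$, some $j<k$ satisfies $|Y_{j+1}|\le n^{1/k}|Y_j|$. Output $Y_{j+1}$ with price $\lceil2Z(2kr)^p\rceil$, and delete $Y_j$ from $Y$.

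Each scale takes $O(kn^2)$ time and produces clusters of total size at most $n^{1+1/k}\le2^pn$. Their diameters are at most $2kr$, so (1) gives the first property.

For distinct $a,b$, take a scale with $\mathsf d(a,b)\le r\le2\mathsf d(a,b)$. When the first of the two points is deleted, the output cluster contains both. Its price is at most $2Z(4k)^p\mathsf d(a,b)^p+1\le\kappa\,c(a,b)$. ∎

### 2.2 A two-sided bound on the potentials

Fix a query $(\mu,\nu)$, and let $A$ and $B$ be disjoint copies of the supports of $\mu$ and $\nu$. For $H\subseteq A\times B$, the network $\mathcal N(H)$ has supplies $\mu$ on $A$, demands $\nu$ on $B$, and one extra node $v_C$ per cluster. Its arcs have unlimited capacity and are of three kinds:

- $a\to v_C$ of cost $\pi_C$ for $a\in A\cap C$, and $v_C\to b$ of cost 0 for $b\in B\cap C$;
- $a\to b$ of cost 0 when $a$ and $b$ are copies of the same point;
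- $a\to b$ of cost $c(a,b)$ for $(a,b)\in H$.

For a function $\phi$ on $A\cup B$, let $\operatorname{val}(\phi)=\sum_a\mu(a)\phi(a)-\sum_b\nu(b)\phi(b)$.

**Lemma 2.2.** *Let $D$ be the minimum cost of a flow in $\mathcal N(H)$. From an optimal flow and optimal dual potentials, one can compute in a linear number of operations a plan $\sigma$ and functions $\phi$ and $\ell\ge0$ on $A\cup B$ such that:*

*(a) $c(\sigma)\le D=\operatorname{val}(\phi)$;*

*(b) $\phi(a)-\phi(b)\le\kappa\,c(a,b)$ on $A\times B$, and $\phi(a)-\phi(b)\le c(a,b)$ on $H$;*

*(c) $\sum_a\mu(a)\ell(a)\le D$ and $\sum_b\nu(b)\ell(b)\le D$;*

*(d) $\phi(a)-\phi(b)\ge-\lambda\big(c(a,b)+\ell(a)+\ell(b)\big)$ on $A\times B$.*

*Proof.* By Lemma 2.1, every path from $a$ to $b$ costs at least $c(a,b)$, and some path costs at most $\kappa\,c(a,b)$. In particular, the network is feasible. Decompose the flow into paths by greedily pairing inflow with outflow at each $v_C$. The resulting plan $\sigma$ has no more nonzero entries than the network has arcs, and $c(\sigma)\le D$.

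Let $\phi$ be the dual potential, signed so that its drop along an arc is at most the cost of that arc. Strong duality gives (a). Summing along paths gives (b).

For $a\in A$, let $\ell(a)=\min\{c(a,b):\sigma(a,b)>0\}$, and define $\ell(b)$ symmetrically. Both sums in (c) are at most $c(\sigma)$.

For (d), let $b'$ attain $\ell(a)$ and let $a'$ attain $\ell(b)$. On an arc carrying flow, the potential drop equals the cost, which is nonnegative. Hence $\phi(a)\ge\phi(b')$ and $\phi(a')\ge\phi(b)$. By (b) and (2),

$$\phi(b)-\phi(a)\le\phi(a')-\phi(b')\le\kappa\,c(a',b')\le\lambda\big(c(a',b)+c(b,a)+c(a,b')\big).\qquad∎$$

After the masses are scaled by $U$, the flow problem is integral. With $e$ arcs and costs at most $C$, an optimal flow can be found in $e^{1+o(1)}\log^{O(1)}(UC)$ time (van den Brand et al., 2023). Integral optimal potentials of magnitude at most $eC$ come from one shortest-path computation in the residual network, which takes near-linear expected time (Bernstein et al., 2022).

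## 3 Sampling Edges with Boolean Products

In this section, we sample edges from a submatrix chosen at query time. For $\gamma\in\mathcal G$, let $M_\gamma$ be the Boolean matrix with a 1 at $(a,b)$ exactly when $c(a,b)=\gamma$. For a row set $I$ and a column set $J$, let $E_\gamma(I,J)$ be the bipartite graph formed by its 1-entries in $I\times J$.

We first recall the standard way to find isolated witnesses (see Seidel, 1995).

**Lemma 3.1.** *Given a Boolean $n\times n$ matrix and a column set $J$, one can use $2\lceil\log n\rceil$ Boolean products to identify all rows with exactly one 1 in $J$, together with the position of that 1.*

*Proof.* Number the columns in binary. For each bit position and each bit value, multiply the matrix by the indicator of the columns in $J$ with that value at that position. A row has exactly one 1 in $J$ if and only if, at every position, exactly one of its two answers is 1. The answers then spell out the column. ∎

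**Staircases.** A *staircase* is a set of the form $\{(a,b):f(a)>g(b)\}$, for real functions $f$ and $g$. A set $H\subseteq E$ is an *$\eta$-net* of a bipartite graph $E$ if every staircase disjoint from $H$ contains at most $\eta|E|$ edges of $E$.

**The sampler.** Let $h=\lfloor\log n\rfloor+1$. For $\eta,\xi\in(0,1)$, let

$$s=\Big\lceil\frac{8h^2}{\eta}\Big(2\ln(2n)+\ln\frac{h^2}{\xi}\Big)\Big\rceil.$$

A *sampler for $\gamma$* consists of $s$ matrices at each level $i\in\{0,\dots,h-1\}$. A matrix at level $i$ keeps each 1 of $M_\gamma$ with probability $2^{-i-2}$. All choices are independent, including those for $(a,b)$ and $(b,a)$. We also store the transposes.

Given $I$ and $J$, the sampler returns every edge of $E_\gamma(I,J)$ that, in one of these matrices, is the only surviving edge of $E_\gamma(I,J)$ at one of its endpoints. It returns at most $2nsh$ edges. By Lemma 3.1, it uses $4sh\lceil\log n\rceil$ products.

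**Lemma 3.2.** *For fixed $I$ and $J$, the sampler returns an $\eta$-net of $E=E_\gamma(I,J)$ with probability at least $1-\xi$.*

*Proof.* Let $I_i$ be the set of rows whose degree in $E$ lies in $[2^i,2^{i+1})$, and define $J_j$ likewise for columns. A staircase with more than $\eta|E|$ edges has more than $\eta|E|/h^2$ of them in some $I_i\times J_j$.

Fix $i,j$ with $I_i$ and $J_j$ nonempty. By symmetry, assume $i\le j$. Put $u=|E|/2^i\ge1$. Both $I_i$ and $J_j$ have at most $u$ elements. The restriction of a staircase to $I_i\times J_j$ is determined by a linear order of these elements, so there are at most $(2n)^{2u}$ restrictions.

Let $Y$ be the set of edges of $E$ in one restriction, and suppose $|Y|>\eta|E|/h^2$. In a matrix at level $i$, a given edge at a row of $I_i$ is the only survivor at that row with probability at least

$$2^{-i-2}\big(1-2^{i+1}\cdot2^{-i-2}\big)=2^{-i-3}.$$

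These events are disjoint within a row, and different rows and matrices are independent. The probability that the sampler misses $Y$ is therefore at most

$$\exp\big(-s|Y|2^{-i-3}\big)\le\exp\Big(-\frac{s\eta u}{8h^2}\Big)\le(2n)^{-2u}\cdot\frac{\xi}{h^2}.$$

A union bound over the restrictions and the pairs $(i,j)$ finishes the proof. ∎

## 4 Algorithm for $W_p$

In this section, we combine the network with the sampler. Let $T$ be the smallest power of two with

$$\kappa\ln(9Tn^2)\le\varepsilon T,\tag{3}$$

and put

$$R=\lceil5T\lambda\kappa/\varepsilon\rceil,\qquad Q=2R+1,\qquad\eta=\frac1{4T},\qquad\xi=\frac1{nT|\mathcal G|Q^2}.$$

All of $T$, $Q$ and $s$ are at most $\Gamma$. The preprocessing builds the clusters and the matrices $M_\gamma$. It also builds an independent sampler for every $\gamma\in\mathcal G$ and each of $T$ rounds.

### 4.1 Blocks of nearly equal weight

Round $t$ applies Lemma 2.2 to a set $H_t$, specified below, and obtains $D_t,\sigma_t,\phi_t,\ell_t$. Define the perturbed potential

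$$\psi_t(a)=\phi_t(a)-\varepsilon\ell_t(a)\quad(a\in A),\qquad\psi_t(b)=\phi_t(b)+\varepsilon\ell_t(b)\quad(b\in B).$$

By Lemma 2.2(a) and (c),

$$\operatorname{val}(\psi_t)\ge(1-2\varepsilon)D_t.\tag{4}$$

Let $F_t=\psi_1+\dots+\psi_t$ and $L_t=\ell_1+\dots+\ell_t$, with $F_0=L_0=0$. Summing Lemma 2.2(b) and (d) over the rounds gives, for all $(a,b)\in A\times B$,

$$F_t(a)-F_t(b)\le t\kappa\,c(a,b)-\varepsilon\big(L_t(a)+L_t(b)\big),\tag{5}$$

$$F_t(a)-F_t(b)\ge-t\lambda\,c(a,b)-(\lambda+1)\big(L_t(a)+L_t(b)\big).\tag{6}$$

From now on, an *edge* is a pair in $A\times B$ of positive cost. The *score* of an edge $e=(a,b)$ at time $t$ is

$$x_t(e)=\frac{F_t(a)-F_t(b)}{c(a,b)}.$$

Call a vertex $v$ *$\gamma$-active* at time $t$ if $L_t(v)\le T\kappa\gamma/\varepsilon$, and give such a vertex the label $\lfloor F_t(v)/\gamma\rfloor\bmod Q$. Let $A_{\gamma,i}$ be the $\gamma$-active vertices of $A$ with label $i$, and define $B_{\gamma,j}$ likewise. The *blocks* at time $t$ are the $|\mathcal G|Q^2$ disjoint edge sets

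$$E_\gamma(A_{\gamma,i},B_{\gamma,j}).$$

The *offset* of this block is the unique integer in $[-R,R]$ congruent to $i-j$ modulo $Q$. The vertex sets and offsets can be computed in $\Gamma n$ time, without looking at any edge.

**Lemma 4.1.** *Let $0\le t\le T$. An edge that lies in no block has a negative score. An edge in a block of offset $\theta$ satisfies $|x_t(e)-\theta|<1$.*

*Proof.* Let $e=(a,b)$ have cost $\gamma$. If $e$ lies in no block, one of its endpoints is not $\gamma$-active, and the right side of (5) is negative.

If both endpoints are $\gamma$-active, then (5) and (6) give

$$|x_t(e)|\le T\lambda+2(\lambda+1)T\kappa/\varepsilon\le R.$$

The integer $\lfloor F_t(a)/\gamma\rfloor-\lfloor F_t(b)/\gamma\rfloor$ differs from $x_t(e)$ by less than 1, so it lies in $[-R,R]$. It is congruent to the difference of the labels, and hence equals $\theta$. ∎

### 4.2 The query algorithm

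For $t=1,\dots,T$, do the following.

1. Form the vertex sets of the blocks at time $t-1$.
2. Apply the samplers of round $t$ to all these blocks, and let $H_t$ be the union of their outputs.
3. Solve $\mathcal N(H_t)$ and compute $F_t$ and $L_t$.

Then test whether every nonempty block at time $T$ has offset at most $(1+\varepsilon)T+1$. One product with $M_\gamma$ decides whether a block is nonempty. If the test passes, return the plan $\sigma_t$ with the smallest $D_t$. Otherwise return "fail".

We first show that the test certifies the answer.

**Lemma 4.2.** *If the test passes, the returned plan $\sigma$ satisfies $w_p(\sigma)^p\le(1+7\varepsilon)W_p(\mu,\nu)^p$.*

*Proof.* By Lemma 4.1, every edge has score at most $(1+\varepsilon)T+2$. This is at most $(1+2\varepsilon)T$, since (3) implies $\varepsilon T\ge2$. For pairs of cost zero, (5) gives $F_T(a)\le F_T(b)$. Thus

$$F_T(a)-F_T(b)\le(1+2\varepsilon)T\,c(a,b)\qquad\text{on }A\times B.$$

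Sum this inequality against a $W_p$-optimal plan. With (1) and (4), we obtain

$$(1-2\varepsilon)\sum_{t=1}^TD_t\le\operatorname{val}(F_T)\le(1+2\varepsilon)(1+\varepsilon)\,TZ\,W_p(\mu,\nu)^p.$$

The returned plan has $Z\,w_p(\sigma)^p\le c(\sigma)\le\min_tD_t$. Finally, $(1+2\varepsilon)(1+\varepsilon)\le(1-2\varepsilon)(1+7\varepsilon)$ for $\varepsilon\le1/8$. ∎

Next we show that failure is rare.

**Lemma 4.3.** *For a fixed query, the test passes with probability at least $1-1/n$.*

*Proof.* The blocks at time $t-1$ are independent of the samplers of round $t$. By Lemma 3.2 and the choice of $\xi$, with probability at least $1-1/n$ every $H_t$ contains an $\eta$-net of every block at time $t-1$. Assume that this holds.

Give edge $e$ the weight $y_t(e)=\exp\big((x_t(e)-t)/\kappa\big)$, and let $\Phi_t=\sum_ey_t(e)$. Then $\Phi_0\le n^2$.

Call $e=(a,b)$ *violated* in round $t$ if $\phi_t(a)-\phi_t(b)>c(a,b)$. Since $\ell_t\ge0$,

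$$x_t(e)-x_{t-1}(e)\le\frac{\phi_t(a)-\phi_t(b)}{c(a,b)}.$$

So the weight of an edge that is not violated does not increase. By Lemma 2.2(b), the score of any edge increases by at most $\kappa$, so its weight at most triples.

We now bound the weight, at time $t-1$, of the edges violated in round $t$. In a block of cost $\gamma$, they lie in the staircase $\{(a,b):\phi_t(a)>\phi_t(b)+\gamma\}$. By Lemma 2.2(b), this staircase avoids the net of that block. Hence at most an $\eta$ fraction of the block's edges are violated.

By Lemma 4.1, weights within a block differ by a factor of at most $\exp(2/\kappa)\le2$. The violated edges inside blocks therefore weigh at most $2\eta\Phi_{t-1}$ in total. Each edge outside the blocks has a negative score, and so has weight at most 1. It follows that

$$\Phi_t\le\Phi_{t-1}+2\big(2\eta\Phi_{t-1}+n^2\big)=\Big(1+\frac1T\Big)\Phi_{t-1}+2n^2.$$

Thus $\Phi_T\le3(1+2T)n^2\le9Tn^2$. By (3), every edge has

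$$x_T(e)\le T+\kappa\ln(9Tn^2)\le(1+\varepsilon)T.$$

Lemma 4.1 now shows that every nonempty block passes the test. ∎

### 4.3 Running time

*Proof of Theorem 1.1.* Lemmas 4.2 and 4.3 give correctness and the failure probability.

The preprocessing stores $|\mathcal G|(1+2Tsh)\le\Gamma$ matrices and takes $\Gamma n^2$ time. A query uses

$$|\mathcal G|Q^2\big(4Tsh\lceil\log n\rceil+1\big)\le\Gamma$$

products. We process every triple $(\gamma,i,j)$ in a fixed order, even when its vertex sets are empty, so the sequence of matrices is the same for all queries.

Each $H_t$ has at most $2nsh|\mathcal G|Q^2\le\Gamma n$ edges, and the clusters contribute $\Gamma n$ arcs. The weights $y_t$ occur only in the analysis. All numbers that a query computes are multiples of $\varepsilon/U$ with at most $\Gamma$ bits. The remaining work is therefore $\Gamma n$. ∎

*Proof of Theorem 1.2.* If $p=o(\log n)$, then $p\log(2+(\log n)/p)=o(\log n)$. Hence $\Gamma=n^{o(1)}$ under the hypotheses.

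Run the $m$ queries in lockstep. At each product step they all use the same matrix, so one Boolean matrix multiplication serves them all. The flow computations take $n^{1+o(1)}$ expected time per query.

If a query fails, solve $\mathcal N(A\times B)$ instead. This gives a plan of minimum $c$-cost, which is $(1+\varepsilon)$-approximate by (1). It takes $n^{2+o(1)}$ expected time and is needed with probability at most $1/n$. This proves the general bound.

Let $\omega(1,1,a)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^a$ matrix. Items 1 and 2 follow from $\omega(1,1,0.32)=2$ and $\omega(1,1,1)<2.3716$ (Vassilevska Williams et al., 2024). Item 3 follows from $\omega(1,1,a)-a\to1$ as $a\to\infty$ (Lotti and Romani, 1983). For items 2 and 3, larger batches are split into groups of size $n$ and $n^{a(\delta)}$, respectively. ∎

## 5 Conclusion

For fixed $1<p<\infty$, polynomially bounded data and any fixed factor in $(1,3)$, computing transport plans on a fixed metric has the same time exponent as Boolean multiplication by a fixed matrix. The overhead $\Gamma$ is large, and we make no claim of practicality.

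Two questions remain open here. The first is whether $(1+\varepsilon)$-approximate $W_\infty$ admits the same batch bounds. The second concerns online queries with $p>1$ and factors of 3 or more. Our lower bound does not apply there, and we do not know whether the tradeoff of Agarwal et al. (2026) is optimal.

## A Boolean Products from Approximate Transport Plans

In this section, we prove the converse reduction. When $p>1$, shifting mass along a finely subdivided path that already carries mass costs almost nothing. Andoni et al. (2018) used this effect to embed finite metrics into Wasserstein spaces. We use it to let a query select the rows and columns of a matrix.

**Lemma A.1.** *Fix $1<p<\infty$ and $1\le\alpha<3$. From an $N\times N$ Boolean matrix $M$, one can construct in $O(N^2)$ time a metric with $O(N)$ points and constant spread, with the following property. Any Boolean product $Mv$ can be computed from $O(\log^2N)$ adaptively requested $\alpha$-approximate plans, each with $U=O(N^2)$. The additional time is linear in the total size of the queries and the plans.*

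*Proof.* Since $p>1$ and $\alpha<3$, there are an integer $q\ge2$ and a constant $\beta>0$ with

$$\alpha^p\big(1+2q(2/q)^p\big)\le(1-\beta)3^p.\tag{7}$$

**The metric.** Take row terminals $a_1,\dots,a_N$ and column terminals $b_1,\dots,b_N$. Join $a_i$ to $b_j$ by an edge of length 1 if $M_{ij}=1$, and of length 3 otherwise. Join any two terminals of the same kind by an edge of length 2. These lengths satisfy the triangle inequality.

Add two hubs $o_L$ and $o_R$. Connect $o_L$ to every $a_i$, and $o_R$ to every $b_j$, by a separate path of $q$ edges of length $2/q$. The $q$ points of such a path other than the hub form the *wire* of that row or column. The *left side* consists of $o_L$ and the row wires, and the *right side* consists of the remaining points.

Let $\mathsf d$ be the shortest-path metric. It has $2qN+2$ points, and its nonzero distances lie in $[2/q,7]$. A detour through a hub never shortens a path between terminals. The distances among terminals and hubs can therefore be tabulated in $O(N^2)$ time. Every other distance follows in constant time, by checking the two ends of each path and the direct route when both points share a path.

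Suppose that $x$ is on the left, $y$ is on the right, and $\mathsf d(x,y)<3$. Every path from $x$ to $y$ uses a row–column edge. If it also visits a hub, its length is at least $1+2$. A shortest path thus avoids both hubs, and we conclude:

$$x\text{ and }y\text{ lie on the wires of a row }i\text{ and a column }j\text{ with }M_{ij}=1.\tag{8}$$

**One query.** Let $J$ be the support of $v$, and call a row *good* if it has a 1 in $J$. Given a row set $I$ and an integer $1\le z\le N$, define a background measure as follows. Put mass 1 on every point of the wires of $I$, and mass $N$ on every point of the wires of $J$. Obtain $\mu$ by adding mass $z$ at $o_L$, and $\nu$ by adding mass $z$ at $o_R$. Both have the same integer total $U=O(N^2)$. Dividing by $U$ does not affect approximation ratios, so we keep the unnormalized masses.

Suppose that $I$ contains at least $z$ good rows. For each of $z$ such rows $i$, choose $j\in J$ with $M_{ij}=1$. Along the path from $o_L$ through $a_i$ and $b_j$ to $o_R$, move one unit from each point to its successor. The background mass suffices for all these moves. Hence

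$$W_p(\mu,\nu)^p\le z\big(1+2q(2/q)^p\big).$$

By (7), an $\alpha$-approximate plan moves at most $(1-\beta)z$ mass over distances of 3 or more. Every plan moves at least $z$ mass from left to right. So at least $\beta z$ mass crosses over distances below 3.

Destinations carry $\nu$-mass, so (8) shows that all this mass starts on wires of good rows in $I$. Each row wire holds mass $q$. The plan therefore reveals at least $\beta z/q$ good rows. Whatever the value of $z$, every row revealed in this way is good.

**Computing the product.** Start with $I$ equal to the set of all rows. In each phase, make the query for every power of two $z\le N$, and then delete all revealed rows from $I$. If $g\ge1$ good rows remain, some queried $z$ lies in $(g/2,g]$, so the phase deletes at least $\beta g/(2q)$ of them. After $O(\log N)$ phases none remain, and the deleted rows are exactly the support of $Mv$. ∎

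*Proof of Theorem 1.3.* In both reductions, errors in the subroutine can be made inverse-polynomially rare by $O(\log n)$ independent repetitions. For products we take the entrywise majority, and for plans we take the cheapest feasible one.

For item 1, the algorithm of Theorem 1.2 shows that the transport exponent is at most the Boolean multiplication exponent. The terms $n^2$ and $nm$ are absorbed because the latter exponent is at least $\max\{2,1+a\}$. Conversely, apply Lemma A.1 to all columns of the second matrix in lockstep. This computes the product from $O(\log^2N)$ batches on a metric with $O(N)$ points.

For item 2, attach an online multiplication structure to each of the polylogarithmically many matrices in Theorem 1.1, and restart it after every $n$ vectors. Handle failed queries as in Theorem 1.2. Then $n$ transport queries cost polylogarithmically many OMv instances and $n^{2+o(1)}$ additional expected time. Products have unique correct answers, so choosing vectors on the basis of earlier products does not affect the error bound. Stopping after a constant multiple of the expected time gives a bounded-error algorithm.

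Larsen and Williams (2017, Theorem 1.1) solve an OMv instance in $n^3/2^{\Omega(\sqrt{\log n})}$ time with high probability, which gives the stated upper bound. If the OMv conjecture is false, the same reduction gives total time $O(n^{3-\delta})$ for some $\delta>0$.

Conversely, suppose that $n$ online transport queries can be answered in total time $O(n^{3-\delta})$, where we may assume $\delta<1$. Use an independent copy of this algorithm for each of the $O(\log^2N)$ query positions in Lemma A.1. The queries sent to a copy depend only on the input vectors and on the outputs of earlier copies, so they are independent of its own random choices. This solves OMv in $N^{3-\delta}\log^{O(1)}N$ time and refutes the conjecture. ∎
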